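# A $d\log d$ Law for Inverse Linear Bandits with Designed Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning infers an agent's reward from its behavior. Guha et al. [2024] estimate the parameter of a $d$-dimensional linear bandit from one length-$T$ run of phased elimination. Their error is $\mathcal O(T^{-\frac{\omega-1}{2\omega}})$, where $\omega$ depends on the action set, and their lower bound is $\Omega(\sqrt{d/T})$. We determine how far the error can be reduced by choosing the action set. Our inverse learner sees the active sets and knows one coordinate of the parameter, but is told neither the optimal arm nor its reward.

Consider action sets of at most $T^{2d}$ arms. Let $R$ be the regret bound of phased elimination on such sets, and suppose that $R/T$ is below a small constant. Up to universal constants, the minimax squared error is $d^2/R$ for the best deterministic action set and $\max\{d\log d/R,\ d^2/T\}$ for the best random one. With $k\le d-2$ demonstrations on adaptively chosen sets, the optimal error is $\max\{(d\log d/R)^{1-2^{-k}},\ d/\sqrt T\}$, up to factors polynomial in $k$. With $d-1$ demonstrations it is $\sqrt{d/T}$. The lower bounds hold under Gaussian noise for every demonstrator with regret $R$, even if the rewards are visible.

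## 1 INTRODUCTION

Inverse reinforcement learning (IRL) estimates a reward function from demonstrations [Ng and Russell, 2000]. An optimal demonstrator reveals little, since many rewards share an optimal action. A demonstrator that is still learning reveals more, because the time at which it abandons an action reflects how poor that action is. Guo et al. [2021] made this precise for multi-armed bandits.

Guha et al. [2024] extended the idea to linear bandits with a phased elimination demonstrator. They require a dense action set and obtain error $\mathcal O(T^{-\frac{\omega-1}{2\omega}})$, where $\omega$ measures flatness near the optimal arm. As $\omega\to\infty$, the exponent approaches that of their $\Omega(\sqrt{d/T})$ lower bound. This suggests that an experimenter who controls the action set, such as a recommender choosing its catalog, should make it dense and flat. However, the location of the optimal arm depends on the unknown parameter.

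We therefore ask how accurate inverse learning can be on the best action set that can be chosen without knowing the parameter. We answer this up to universal constants for a learner that knows one coordinate of the parameter and is not given the optimal arm or its reward. The optimal set is random, and its feature vectors are far apart. In high dimension, the nearest points of a random cloud are almost equidistant from a given location. This produces many arms with nearly equal rewards and very different features, which the demonstrator can explore cheaply.

**Contributions** Let $R$ denote the expected regret in one demonstration. The upper bounds concern phased elimination under Assumption 3.1, with its active sets observed. The lower bounds assume Gaussian noise, $T\ge d^2$ and $R\ge d\log d$. All bounds hold with constant probability.

- We construct a random action set on which one demonstration gives squared error $\mathcal O(\max\{d\log d/R,\ d^2/T\})$ (Theorem 4.1). With the usual tuning $\delta=1/T$ and $T\ge Cd^4\log T$, the error is $\mathcal O(\sqrt{\log d}\,(T\log T)^{-1/4})$. The bound of Guha et al. with the same exponent, $\omega=2$, carries a factor $d^{3/4}$.

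- We show that no action set, demonstrator or estimator does better at the same regret (Theorem 5.1). In particular, the factor $\log d$ is necessary. Randomness is also necessary: when $R\ge d\sqrt T$, every deterministic set has worst-case squared error $\Omega(d^2/R)$.

- For $k\le d-2$ demonstrations whose action sets are chosen in $q$ batches, the optimal error is $\max\{(d\log d/R)^{1-2^{-q}},\ d/\sqrt T\}$, up to factors polynomial in $k$. For $\widetilde{\mathcal O}(\sqrt T)$ regret, this is the exponent of Guha et al. with $\omega=2^q$. The restriction on $k$ is sharp, since $d-1$ demonstrations on fixed sets achieve $\sqrt{d/T}$ (Corollary 5.1).

**Outline of paper** Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the construction and the estimator, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 RELATED WORK

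Two lines of work are relevant: the cost of estimation for low-regret bandit algorithms, and inverse learning in designed environments.

### 2.1 STOCHASTIC LINEAR BANDITS

For multi-armed bandits with constant gaps, estimation error scales as the inverse square root of regret [Guo et al., 2021, Simchi-Levi and Wang, 2023]. On curved action sets, low regret forces the design matrix to grow in every direction [Banerjee et al., 2022].

The closest result is due to Ma et al. [2026]. They bound the information that a unit of regret can buy at a given instance. On the unit ball, they obtain confidence intervals of optimal length $\sqrt{d/R}$ per direction, which corresponds to $d^2/R$ when squared and summed over coordinates. We bound this price of information for an arbitrary action set at a random parameter, and show that the ball is suboptimal by a factor $d/\log d$.

### 2.2 INVERSE REINFORCEMENT LEARNING

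Guo et al. [2021], Guha et al. [2024] and Petriconi et al. [2026] invert bandit learners on a given action set. Amin and Singh [2016] and Kleine Buening et al. [2024] choose environments for a demonstrator who already knows the reward. Zhang et al. [2025] learn the utilities of no-regret agents at rate $T^{-1/2}$ by changing payments in every round. Our action set stays fixed throughout each demonstration.

Several ingredients of our arguments are classical. The prices in our construction are those of the quadratic scoring rule [Savage, 1971]. Near-equidistance of neighbors in high dimension was studied by Beyer et al. [1999]. Repeated square-root refinement is familiar from batched bandits [Perchet et al., 2016]. The lower bound uses a Gaussian prior as in Rusmevichientong and Tsitsiklis [2010], together with the Maurey–Pisier rotation argument [Pisier, 1986].

## 3 PROBLEM FORMULATION

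Throughout, $d\ge3$, $m=d-1$, and $\mathbb B$ is the Euclidean unit ball in $\mathbb R^m$. The symbols $c,C,C_0,C_1,\dots$ denote positive universal constants.

### 3.1 PRELIMINARIES ON STOCHASTIC BANDITS

An action set $\mathcal A$ is a finite set of arms $a=(x,y)\in\mathbb B\times[-3,3]$. The reward parameter is $\theta^*=(\vartheta^*,1)$, where $\vartheta^*\in\mathbb B$ is unknown. One may read $x$ as the features of an item and $-y$ as its price.

Playing $a$ returns $\langle a,\theta^*\rangle$ plus conditionally zero-mean, 1-sub-Gaussian noise. The gap of $a$ is $\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta^*\rangle$. The regret of a demonstration $a_1,\dots,a_T$ is $\sum_t\Delta(a_t)$.

### 3.2 THE FORWARD ALGORITHM: PHASED ELIMINATION

Let $d_\ell$ be the dimension of the span of the active set $\mathcal A_\ell$. A *G-optimal design* is a distribution $\pi$ on at most $d(d+1)/2$ arms of $\mathcal A_\ell$, whose support has the same span as $\mathcal A_\ell$, such that
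$$a^\top\Big(\sum_{a'}\pi(a')a'a'^\top\Big)^{\dagger}a\le d_\ell\qquad\text{for all }a\in\mathcal A_\ell .$$
One exists by the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1].

> **Algorithm 1: Phased Elimination.** Set $\mathcal A_1=\mathcal A$. For $\ell=1,2,\dots$, until $T$ rounds have been played:
> 1. Set $\epsilon_\ell=2^{-\ell}$, $\nu_\ell=\epsilon_\ell/4$ and $J_\ell=\log(|\mathcal A|\ell(\ell+1)/\delta)$.
> 2. Take a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$, and play each arm $\lceil 2d\pi_\ell(a)J_\ell/\nu_\ell^2\rceil$ times.
> 3. Compute the least-squares estimate $\theta_\ell$ from this phase.
> 4. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{a'\in\mathcal A_\ell}\langle a'-a,\theta_\ell\rangle\le2\epsilon_\ell\}$.

This is the demonstrator of Guha et al. with their parameter $\iota=1/4$. Define
$$J=d\log T+\log(1/\delta),\qquad R_0=\sqrt{dJT}.$$

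**Assumption 3.1.** *Each demonstration is a fresh run of Algorithm 1 with a known $\delta\le1/T$, and $T\ge C_0dJ$ for a sufficiently large $C_0$.*

Let $L$ be the largest integer with $200\,dJ4^L\le T$, and write $\epsilon=\epsilon_L$. Then $L\ge2$ and
$$200\,dJ/T\le\epsilon^2<800\,dJ/T.\tag{1}$$
We use the following standard properties, proved in Appendix A.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $|\mathcal A|\le T^{2d}$.*

*(a) The first $L$ phases finish before round $T$.*

*(b) There is an event $\mathcal E_{\sf good}$ of probability at least $1-2\delta$ on which, for all $\ell\le L$, we have $|\langle a,\theta_\ell-\theta^*\rangle|\le\nu_\ell$ for $a\in\mathcal A_\ell$, and*
$$\{a:\Delta(a)\le\tfrac32\epsilon_\ell\}\subseteq\mathcal A_{\ell+1}\subseteq\{a:\Delta(a)\le\tfrac52\epsilon_\ell\}.$$

*(c) If also $|\mathcal A|\ge T^d$, then conditionally on the history before phase $L$, every $a\in\mathcal A_L$ satisfies $\mathbb E\langle a,\theta_L-\theta^*\rangle^2\le25d_L/T$.*

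*(d) The expected regret is at most $CR_0$.*

### 3.3 THE INVERSE PROBLEM WITH DESIGNED ACTION SETS

The inverse learner requests $k$ demonstrations of length $T$, all with the same $\theta^*$. They are grouped into $q\le k$ consecutive batches of fixed sizes. Before each batch, the learner chooses the action sets for that batch, using its earlier observations and its own randomness. The one-shot problem is $k=q=1$.

As in Guha et al., the learner sees the actions and the active sets, but no rewards. It outputs $\hat\vartheta$, and its error is $\|\hat\vartheta-\vartheta^*\|$. Since $1\le\|\theta^*\|\le\sqrt2$, this is equivalent to relative error. Guha et al. also reveal the optimal arm $a^*$ and its reward $\mu^*$. We reveal neither, and the known last coordinate fixes the scale instead. Section 4.4 discusses this difference.

## 4 METHODOLOGY AND MAIN RESULT

Suppose we know that $\|\vartheta^*-\vartheta_0\|\le r$ for some $\vartheta_0\in\mathbb B$ and $r\le1$. Initially, $\vartheta_0=0$ and $r=1$. We build an action set whose near-optimal arms have widely spread features, and then read the parameter from the boundary between surviving and eliminated arms.

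### 4.1 CONSTRUCTION OF THE ACTION SET

Let $\gamma=T^{-d}$. For a finite set of *sites* $X\subset\mathbb B$, define
$$\mathcal A(X,\vartheta_0,r)=\Big\{\big(x,\ -\langle x,\vartheta_0\rangle-r\|x\|^2-j\gamma\big):\ x\in X,\ j=0,\dots,T^d-1\Big\}.$$
Each site thus carries a *ladder* of arms with the same features and increasing prices. Put $z=(\vartheta^*-\vartheta_0)/(2r)$, so that $\|z\|\le1/2$. The top rung ($j=0$) at site $x$ has mean reward
$$r\big(\|z\|^2-\|x-z\|^2\big).\tag{2}$$
The best sites are therefore those nearest to $z$.

**Definition 4.1.** *The sites are $\beta$-informative if there is a nonempty $I\subseteq X$ such that every top rung in $I$ has gap at most $\epsilon$, and the uniform distribution on $I$ has variance at least $\beta^2$ in every direction.*

The learner does not need to know $I$. If the sites are dense, some site is very close to $z$, so a site at distance $s$ has gap about $rs^2$. With suitably few random sites, none is much closer than $s$, and the gap falls to about $rs^2(\log d)/d$.

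**Lemma 4.1 (Random sites).** *Suppose that Assumption 3.1 holds and $\frac1{12d}\le p\le\frac1{12}$. Set*
$$n=\frac{140m^2}{p},\qquad\Lambda=\log\frac{2n}{p},\qquad s^2=\min\Big\{\frac14,\ \frac{\epsilon m}{2r\Lambda}\Big\}.$$
*Let $X$ consist of $\lceil ns^{-m}\rceil$ independent uniform points of $\mathbb B$. Then $|X|\le T^d$. For each $\vartheta^*$ with $\|\vartheta^*-\vartheta_0\|\le r$, the sites are $\frac{s}{2\sqrt m}$-informative with probability at least $1-2p$.*

This lemma is proved in Appendix B.

### 4.2 ESTIMATING THE PARAMETER FROM ONE PHASE

Guha et al. fit the parameter to arms eliminated in the last phase, treating their rewards as equal. The ladders let us find arms whose estimated rewards really are almost equal. We take any $(\hat\vartheta,\hat h)$ satisfying the linear constraints
$$\mathcal A_{L+1}=\{(x,y)\in\mathcal A_L:\ \langle x,\hat\vartheta\rangle+y\ge\hat h\}.\tag{3}$$
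If there is no solution, we set $\hat\vartheta=\vartheta_0$.

**Lemma 4.2.** *Suppose that Assumption 3.1 holds, $|X|\le T^d$, and the sites are $\beta$-informative. For any $p\in(0,1)$, with probability at least $1-p-2\delta$,*
$$\|\hat\vartheta-\vartheta^*\|^2\le\frac{102\,d}{p\,\beta^2\,T}.$$

This lemma is proved in Appendix B.

### 4.3 MAIN RESULT: ESTIMATION ERROR BOUND

> **Algorithm 2: Inverse Estimator.** For a sufficiently large $C_1$, set
> $$\rho=\frac{C_1kd\log d}{R_0},\qquad r_\infty=d\sqrt{\frac{C_1k}{T}},\qquad r_j=\max\{\rho^{1-2^{-j}},r_\infty\}.$$
> If $\max\{\rho,r_\infty\}\ge1$, return $0$. Otherwise set $\hat\vartheta_0=0$, and for $j=1,\dots,k$:
> 1. Draw $X$ as in Lemma 4.1, with $r=r_{j-1}$ and $p=1/(12k)$.
> 2. Observe a demonstration on $\mathcal A(X,\hat\vartheta_{j-1},r_{j-1})$.
> 3. Solve (3), and let $\hat\vartheta_j$ be the projection of the resulting estimate onto $\mathbb B$.
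>
> Return $\hat\vartheta_k$.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $1\le k\le d$. Algorithm 2 uses action sets of at most $T^{2d}$ arms. For every $\vartheta^*\in\mathbb B$, with probability at least $2/3$, its error is at most*
$$C\max\Big\{\Big(\frac{kd\log d}{R_0}\Big)^{1-2^{-k}},\ d\sqrt{\frac kT}\Big\}.$$

Theorem 4.1 is proved in Appendix B. Two further designs, analyzed in Appendix D, complete the upper bounds.

**Proposition 4.1.** *Under Assumption 3.1, deterministic action sets of at most $T^{2d}$ arms, all chosen in advance, achieve the following errors with probability at least $2/3$ for every $\vartheta^*\in\mathbb B$:*

*(a) $Cd/\sqrt{R_0}$, from one demonstration;*

*(b) $C\sqrt{d/T}$, from $d-1$ demonstrations.*

### 4.4 DISCUSSION OF ASSUMPTIONS

The exact optimal arm must be withheld once the learner may choose the action set. If $X$ is an $\alpha$-net of $\mathbb B$, then by (2) the optimal site of $\mathcal A(X,0,1)$ lies within $\alpha$ of $\vartheta^*/2$. Revealing it would give error $2\alpha$ with no demonstration at all.

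Our lower bounds do not cover an exact oracle for $\mu^*$ either. They do allow the learner to see all rewards, whose average estimates $\mu^*$ with expected error at most $R/T+T^{-1/2}$.

## 5 INFORMATION-THEORETIC LOWER BOUND

The demonstrator is now arbitrary. It may remember earlier demonstrations and cooperate with the inverse learner, but it learns about $\vartheta^*$ only through rewards. We say that it has *regret $R$* if, for every $\vartheta^*\in\mathbb B$, the expected regret of each requested demonstration is at most $R$.

**Theorem 5.1.** *Let the noise be independent standard Gaussian, $T\ge d^2$ and $R\ge d\log d$. Consider any demonstrator with regret $R$, and any inverse learner that uses $k$ demonstrations in $q$ batches and may also see the rewards. In each case below, there is $\vartheta^*\in\mathbb B$ at which, with probability at least $1/2$, the error is at least:*

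*(a) $c\,k^{-6}\,(d\log d/R)^{1-2^{-q}}$, if $k\le d-2$;*

*(b) $c\,d/\sqrt{kT}$, for every $k$;*

*(c) $c\,d/\sqrt R$, if $k=1$, the action set is deterministic, and $R\ge d\sqrt T$.*

Part (a) rests on two lemmas about an arbitrary action set $\mathcal A$. In both, $P$ is the orthogonal projection onto a subspace $E\subseteq\mathbb R^m$, and $\vartheta\sim\mathcal N(\vartheta_0,\sigma^2P)$. Gaps are computed at $(\vartheta,1)$, and $(x^*,y^*)$ is the optimal arm, with ties broken in a fixed order.

**Lemma 5.1.** *Let $g\sim\mathcal N(0,P)$ be independent of $\vartheta$. For every $\lambda>0$, with probability at least $1-9\sqrt m/(\lambda\sigma)$,*
$$\langle g,x-x^*\rangle^2\le\lambda\,\Delta(a)\qquad\text{for all }a=(x,y)\in\mathcal A.\tag{4}$$

This is a quantitative relative of Alexandrov's theorem that convex functions are twice differentiable almost everywhere. It controls all arms, at all distances from $x^*$, at once. A maximum of $b$ independent Gaussians has size $\sqrt{\log b}$, so an argument in the style of Sudakov's inequality gains a logarithm after $b$ directions are discarded.

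**Lemma 5.2.** *Let $b\ge1$ be an integer and $p\in(0,1)$. With probability at least $1-p$, there is a subspace $F\subseteq E$ of dimension at most $b$ such that*
$$\operatorname{dist}(Px,F)^2\le\frac{C\sqrt m}{p\,\sigma\log(1+b)}\,\Delta(a)\qquad\text{for all }a=(x,y)\in\mathcal A.$$

Outside $F$, the demonstrator therefore pays for all its information with regret. Appendix C proves both lemmas and applies the second to the posterior before each batch.

**Corollary 5.1.** *Suppose that Assumption 3.1 holds, the noise is standard Gaussian, and action sets may have at most $T^{2d}$ arms. The smallest error that can be guaranteed with probability $2/3$ for every $\vartheta^*\in\mathbb B$ has the following order.*

| Demonstrations | Action sets | Minimax error |
|---|---|---|
| $1$ | deterministic | $d/\sqrt{R_0}$ |
| $1$ | random | $\max\{\sqrt{d\log d/R_0},\ d/\sqrt T\}$ |
| $k\le d-2$ | random, in $q$ batches | $\max\{(d\log d/R_0)^{1-2^{-q}},\ d/\sqrt T\}$ |
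| $d-1$ | deterministic or random, any $q$ | $\sqrt{d/T}$ |

*The third row holds up to factors polynomial in $k$, and the others up to universal constants.*

*Proof.* By Lemma 3.1(d), Theorem 5.1 applies with $R=CR_0\ge d\sqrt T$. The upper bounds are Proposition 4.1 and Theorem 4.1, the latter using one demonstration from each batch. ∎

## 6 DISCUSSION

We have found the best accuracy that the choice of action set can give a one-shot inverse learner in this model. Randomization improves the dimension factor from $d^2$ to $d\log d$, and no further. It does not improve the exponent: for fixed $d$ and $\widetilde{\mathcal O}(\sqrt T)$ regret, every one-shot design has worst-case error $\widetilde\Omega(T^{-1/4})$. Each adaptive redesign doubles the attainable $\omega$, as long as there are fewer than $d-1$ demonstrations.

The results are theoretical, and our action sets are exponentially large in $d$, as are the coverings used by Guha et al. Our estimator also uses the active sets. We leave open whether the played actions alone attain the same bounds, and what the exact dependence on $k$ is.

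## A PHASED ELIMINATION PROOFS

*Proof of Lemma 3.1.* (a) For $\ell\le L$ we have $J_\ell\le2J+2\log T\le3J$. Phase $\ell$ therefore lasts at most $96\,dJ4^\ell+d^2\le97\,dJ4^\ell$ rounds. The first $L$ phases last at most $130\,dJ4^L<T$ rounds.

(b) Condition on the history before phase $\ell$, and let $V_\ell=\sum_t a_ta_t^\top$, summed over that phase. For $a\in\mathcal A_\ell$, the error $\langle a,\theta_\ell-\theta^*\rangle$ is sub-Gaussian with variance proxy
$$a^\top V_\ell^\dagger a\le\frac{d_\ell\,\nu_\ell^2}{2dJ_\ell}.\tag{5}$$
Its absolute value exceeds $\nu_\ell$ with probability at most $2e^{-J_\ell}$. Summing over arms and phases gives at most $2\delta$. Let $\mathcal E_{\sf good}$ be the event that no such deviation occurs.

On this event, if an optimal arm is active in phase $\ell$, every active arm's estimated gap is within $2\nu_\ell=\epsilon_\ell/2$ of its true gap. Both inclusions follow by induction on $\ell$, and the first keeps the optimal arm active.

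(c) Now $J_L\ge J$. By (1), the right side of (5) is at most $d_L\epsilon^2/(32dJ)\le25d_L/T$.

(d) All gaps are at most $8$. On $\mathcal E_{\sf good}$, arms played in phase $\ell\le L$ have gap at most $16\epsilon_\ell$, and later arms have gap at most $\frac52\epsilon$. The expected regret is at most
$$\sum_{\ell\le L}16\cdot97\,dJ\,2^\ell+\tfrac52\epsilon T+16\delta T\le CR_0.\qquad∎$$

## B INVERSE ESTIMATOR PROPERTIES

### B.1 LEMMAS FOR INVERSE ESTIMATOR ANALYSIS

*Proof of Lemma 4.1.* We have $\Lambda\le C\log d$ and $\epsilon\ge T^{-1/2}$, so $s^2\ge cT^{-1/2}$. For large $C_0$, this gives $s\ge T^{-1/2}$, and also $2n\le T^{3/2}$. Hence $|X|\le T^{(m+3)/2}\le T^d$.

Let $I$ be the set of sites within distance $s$ of $z$. This ball lies inside $\mathbb B$, so $N=|I|$ is binomial with mean in $[n,2n]$.

*Gaps.* The expected number of sites within distance $se^{-\Lambda/m}$ of $z$ is at most $2ne^{-\Lambda}=p$. If there are none, then by (2) every top rung in $I$ has gap at most
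$$rs^2\big(1-e^{-2\Lambda/m}\big)\le2rs^2\Lambda/m\le\epsilon.$$

*Spread.* Chebyshev's inequality gives $\mathbb P(N<n/2)\le4/n$. Condition on which sites belong to $I$, and suppose that $N\ge n/2$. The vectors $w_x=\sqrt{m+2}\,(x-z)/s$, for $x\in I$, are independent and centered, with identity covariance and $\|w_x\|^2\le2m$. Their mean $\bar w$ and second-moment matrix $S$ satisfy
$$\mathbb E\|S-I_m\|_F^2\le4m^2/N,\qquad\mathbb E\|\bar w\|^2=m/N.$$
By Markov's inequality, the three bounds $N\ge n/2$, $\|S-I_m\|_F\le\frac14$ and $\|\bar w\|^2\le\frac14$ all hold except with probability
$$(4+128m^2+8m)/n\le p.$$
In that case $S-\bar w\bar w^\top\succeq\frac12I_m$. The variance of the sites in $I$ is then at least $s^2/(2(m+2))\ge s^2/(4m)$ in every direction. ∎

*Proof of Lemma 4.2.* Fix $I$ as in Definition 4.1. For $x\in I$, let $\zeta_x$ be the maximum of $|\langle a,\theta_L-\theta^*\rangle|$ over the rungs at $x$ that lie in $\mathcal A_L$. Set $\zeta_x=0$ if there are none.

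The rungs are collinear, so the maximum is attained at the highest or the lowest active rung. Both are determined before phase $L$. Lemma 3.1(c) gives $\mathbb E\zeta_x^2\le50d/T$. With probability at least $1-p$, therefore,
$$\frac1{|I|}\sum_{x\in I}\zeta_x^2\le\frac{50d}{pT}.\tag{6}$$
Assume (6) and $\mathcal E_{\sf good}$.

Fix $x\in I$. By Lemma 3.1(b), its top rung survives phase $L$. Its bottom rung does not, since that rung has gap at least $1-\gamma>\frac52\epsilon$. Let $a_x^+$ be the lowest surviving rung and $a_x^-$ the rung just below it. Then
$$\Delta(a_x^-)\le\tfrac52\epsilon+\gamma\le3\epsilon=\tfrac32\epsilon_{L-1},$$
so $a_x^-\in\mathcal A_L\setminus\mathcal A_{L+1}$.

Let $h=\max_{a\in\mathcal A_L}\langle a,\theta_L\rangle-2\epsilon$ be the elimination threshold. We have $\langle a_x^-,\theta_L\rangle<h\le\langle a_x^+,\theta_L\rangle$. In particular, the last coordinate of $\theta_L$ is positive. Dividing $(\theta_L,h)$ by that coordinate shows that (3) has a solution.

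For any solution, with $\hat\theta=(\hat\vartheta,1)$,
$$\hat h\le\langle a_x^+,\hat\theta\rangle\le\hat h+\gamma,\qquad h-\zeta_x\le\langle a_x^+,\theta^*\rangle\le h+\zeta_x+\gamma.$$
Subtracting gives
$$\big|\langle x,\hat\vartheta-\vartheta^*\rangle-(\hat h-h)\big|\le\zeta_x+\gamma.$$
A variance is at most the mean squared deviation from any constant. Hence
$$\beta^2\|\hat\vartheta-\vartheta^*\|^2\le\frac1{|I|}\sum_{x\in I}(\zeta_x+\gamma)^2\le\frac{100d}{pT}+2\gamma^2\le\frac{102d}{pT}.\qquad∎$$

### B.2 PROOF OF THEOREM 4.1

The size bound follows from Lemma 4.1. If $\max\{\rho,r_\infty\}\ge1$, the output $0$ has error at most $1$, which meets the claimed bound.

Otherwise $r_0=1$ and every $r_j\le1$. Suppose that $\|\hat\vartheta_{j-1}-\vartheta^*\|\le r_{j-1}$. Apply Lemmas 4.1 and 4.2 conditionally on the past. Projection onto $\mathbb B$ does not increase the error, so with probability at least $1-3p-2\delta$,
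$$\|\hat\vartheta_j-\vartheta^*\|^2\le\frac{408\,dm}{pT}\max\Big\{4,\ \frac{2r_{j-1}\Lambda}{\epsilon m}\Big\}\le\max\{r_\infty^2,\ \rho\,r_{j-1}\}.$$
The last step uses $p=1/(12k)$, $\Lambda\le C\log d$, $\epsilon T\ge R_0$, and the choice of $C_1$.

If $r_{j-1}=\rho^{1-2^{1-j}}$, then $\sqrt{\rho r_{j-1}}=\rho^{1-2^{-j}}\le r_j$. If $r_{j-1}=r_\infty$, then $\sqrt{\rho r_{j-1}}\le\max\{\rho,r_\infty\}\le r_j$. In both cases $\|\hat\vartheta_j-\vartheta^*\|\le r_j$.

By induction, the final error is at most $r_k$, except with probability $k(3p+2\delta)\le\frac14+2k/T\le\frac13$. ∎

## C PROOF OF LOWER BOUND (THEOREM 5.1)

### C.1 GEOMETRIC LEMMAS

We use the Hardy–Littlewood maximal inequality in the following form. For a finite nonnegative measure $M$ on the circle and $\mu>0$, the union of all open arcs $I$ with $M(I)>\mu|I|$ has length at most $3M(\text{circle})/\mu$.

*Proof of Lemma 5.1.* Write $\vartheta=\vartheta_0+\sigma\xi$, with $\xi\sim\mathcal N(0,P)$. For $\phi\in\mathbb R$, put
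$$\xi_\phi=\xi\cos\phi+g\sin\phi,\qquad g_\phi=-\xi\sin\phi+g\cos\phi.$$
Each pair $(\xi_\phi,g_\phi)$ has the law of $(\xi,g)$. The failure probability in (4) thus equals the expected fraction of angles $\phi\in[0,2\pi)$ at which (4) fails for $(\xi_\phi,g_\phi)$.

Fix $\xi$ and $g$, and define
$$f_a(\phi)=\langle x,\vartheta_0+\sigma\xi_\phi\rangle+y,\qquad f=\max_{a\in\mathcal A}f_a,\qquad\kappa=\sigma\sqrt{\|\xi\|^2+\|g\|^2}.$$
Then $f_a'(\phi)=\sigma\langle x,g_\phi\rangle$ and $|f_a''|\le\kappa$. Hence $f(\phi)+\kappa\phi^2/2$ is convex. Its second derivative is a nonnegative $2\pi$-periodic measure $M$. Since $f$ is periodic, $M$ has mass $2\pi\kappa$ per period.

Let $\mu=\lambda\sigma^2/2$. Call $\phi$ *good* if $M(I)\le\mu|I|$ for every bounded open interval $I$ containing $\phi$. We claim that the fraction of angles that are not good is at most $3\kappa/\mu$. This is trivial if $\mu\le3\kappa$. Otherwise, intervals of length at least $2\pi$ satisfy $M(I)\le2\kappa|I|\le\mu|I|$, and the maximal inequality handles the shorter ones.

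At a good angle, $M$ has no atom. So $f$ is differentiable there, and $f'(\phi)=f_{a^*}'(\phi)$ for the optimal arm $a^*$. For every arm $a$ and every real $t$,
$$f_a(\phi)+tf_a'(\phi)-\frac{\kappa t^2}2\le f(\phi+t)\le f(\phi)+tf'(\phi)+\frac{(\mu-\kappa)t^2}2.$$
The first inequality uses $f\ge f_a$, and the second integrates the bound on $M$ twice. Rearranging,
$$t\,\sigma\langle g_\phi,x-x^*\rangle\le\Delta(a)+\mu t^2/2.$$
Optimizing over $t$ gives $\sigma^2\langle g_\phi,x-x^*\rangle^2\le2\mu\Delta(a)$, which is (4).

The failure probability is therefore at most
$$\frac{3\,\mathbb E\kappa}{\mu}\le\frac{6\sqrt{2m}}{\lambda\sigma}\le\frac{9\sqrt m}{\lambda\sigma}.\qquad∎$$

*Proof of Lemma 5.2.* Take $\lambda=18\sqrt m/(p\sigma)$. By Lemma 5.1 and Markov's inequality, with probability at least $1-p$ over $\vartheta$, inequality (4) holds with probability at least $1/2$ over $g$. Fix such a $\vartheta$. Every arm with zero gap must have $P(x-x^*)=0$, since otherwise (4) would fail almost surely.

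Let
$$\mathcal V=\{0\}\cup\big\{P(x-x^*)/\sqrt{\Delta(a)}:\ a\in\mathcal A,\ \Delta(a)>0\big\}.$$
Choose $v_1,\dots,v_b\in\mathcal V$ greedily, each maximizing its distance from the span of its predecessors. These distances are nonincreasing. Let $s$ be the last one, and set $F=\operatorname{span}(v_1,\dots,v_{b-1},Px^*)$. Every arm then satisfies
$$\operatorname{dist}(Px,F)^2\le s^2\Delta(a).$$

It remains to bound $s$, which we may assume is positive. Given $\langle g,v_1\rangle,\dots,\langle g,v_{i-1}\rangle$, the variable $\langle g,v_i\rangle$ is Gaussian with variance at least $s^2$. With $Z\sim\mathcal N(0,1)$ and $w=\sqrt\lambda/s$, it follows that
$$\tfrac12\le\mathbb P\big(\max_i|\langle g,v_i\rangle|\le\sqrt\lambda\big)\le\mathbb P(|Z|\le w)^b.$$
This forces $w\ge2/3$ and $\mathbb P(|Z|>w)\le1/b$. Since $\mathbb P(|Z|>w)\ge ce^{-w^2}$, these two bounds give $w^2\ge c'\log(1+b)$ for a universal $c'>0$. Thus $s^2\le C\lambda/\log(1+b)$. ∎

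### C.2 PROOF OF THE THEOREM

We draw $\vartheta^*$ from a Gaussian prior and include both parties' internal randomness in the history. We use three standard facts.

**(F1)** Adaptively chosen linear measurements with Gaussian noise preserve a Gaussian posterior, because the selection rules contribute no factor depending on $\vartheta^*$ to the likelihood. If the posterior has covariance $\sigma^2P$, then playing arms $(x_t,y_t)$ adds $\sum_t(Px_t)(Px_t)^\top$ to its precision on the range of $P$.

**(F2)** If $\dim F\le j$, the eigenvalues of $\sum_tw_tw_t^\top$ beyond the largest $j$ sum to at most $\sum_t\operatorname{dist}(w_t,F)^2$. This is Ky Fan's principle.

**(F3)** Suppose that the covariance of a Gaussian vector has $n\ge1$ eigenvalues of size at least $\sigma^2$. Then the vector lies within $\sigma\sqrt n/10$ of any given point with probability at most $1/6$. Indeed, each of these independent coordinates $W$, measured from that point, satisfies $\mathbb Ee^{-50W^2/\sigma^2}\le101^{-1/2}$. Markov's inequality gives the bound $(e/101)^{n/2}\le1/6$.

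In each part we show that, with probability more than $1/2$ under the prior, both $\vartheta^*\in\mathbb B$ and the error is at least the claimed value. Averaging then gives the required fixed $\vartheta^*$.

**Part (a).** Let $b$ be the largest integer with $(2b-1)(k+1)\le m$. Since $k\le m-1$, we have $b\ge1$, and maximality gives $b\ge m/(6k)$. By concavity of the logarithm,
$$b\log(1+b)\ge\frac{m\log d}{36k^2}.\tag{7}$$
For a sufficiently large $C_2\ge10$, define
$$G=\frac{C_2k^4R}{d\log d}\ge10,\qquad u_0=10,\qquad u_i^2=u_{i-1}^2+Gu_{i-1},\qquad\sigma_i^2=\frac1{mu_i^2}.$$
Use the prior $\mathcal N(0,\sigma_0^2I_m)$. Let $\mathcal R$ be the event that $\vartheta^*\in\mathbb B$ and the total regret of all demonstrations is at most $20kR$. Two applications of Markov's inequality give $\mathbb P(\mathcal R)\ge0.94$.

*Side information.* After each batch we reveal extra information that makes the posterior isotropic on a subspace. It is used only in the analysis, and neither party acts on it. Unless a failure is declared, the posterior after batch $i$ will have covariance $\sigma_i^2P_i$, for a projection $P_i$ onto a subspace $E_i$. Initially $E_0=\mathbb R^m$.

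Suppose that this holds after batch $i-1$, and that batch $i$ has $k_i$ demonstrations. Let $v_1\ge v_2\ge\cdots$ be the eigenvalues on $E_{i-1}$ of $\sum_t(P_{i-1}x_t)(P_{i-1}x_t)^\top$, summed over the batch. By (F1), the posterior coordinates in this eigenbasis are independent, with precisions $\sigma_{i-1}^{-2}+v_l$. Put
$$j_i=k_i(2b-1),\qquad B_i=Gmu_{i-1}=\sigma_i^{-2}-\sigma_{i-1}^{-2}.$$

If $v_{j_i+1}>B_i$, declare failure and reveal nothing further. Otherwise, reveal the first $j_i$ coordinates exactly. For each $l>j_i$, also reveal an independent Gaussian measurement of coordinate $l$ with precision $B_i-v_l$. The posterior now has covariance $\sigma_i^2P_i$, where $E_i$ is spanned by the remaining eigenvectors. At the end,
$$\dim E_q=m-k(2b-1)\ge\frac m{k+1}\ge\frac m{2k}.$$

*Failure is unlikely.* The action sets of batch $i$ are fixed given the earlier history. Apply Lemma 5.2 to each, using the current posterior and $p=1/(20k)$. There are at most $k$ applications in total, so the probability that any conclusion fails is at most $0.05$.

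Suppose that none fails and that $\mathcal R$ holds. In batch $i$, let $F$ be the sum of the $k_i$ subspaces supplied by the lemma. Then $\dim F\le k_ib$. Using (F2) and $\sqrt m/\sigma_{i-1}=mu_{i-1}$,
$$b\,v_{k_ib+b}\le\sum_{l>k_ib}v_l\le\frac{Ck\,mu_{i-1}}{\log(1+b)}\cdot20kR.$$
By (7) and the choice of $C_2$, this gives $v_{k_ib+b}\le B_i$. Since $j_i+1\ge k_ib+b$, no failure is declared. Thus, with probability at least $0.89$, we have $\vartheta^*\in\mathbb B$ and no failure.

*Solving the recursion.* Let $U_i=G^{1-2^{-i}}10^{2^{-i}}$. Then $U_i^2=GU_{i-1}$ and $U_{i-1}\le U_i$. If $u_{i-1}\le iU_{i-1}$, then $u_i^2\le(i^2+i)U_i^2$. By induction,
$$u_q\le(q+1)U_q\le20k\,G^{1-2^{-q}}.$$
Both the estimate and the absence of failure are determined by the revealed information. By (F3), with probability at least $0.89-\frac16>\frac12$, we have $\vartheta^*\in\mathbb B$ and
$$\|\hat\vartheta-\vartheta^*\|\ge\frac{\sigma_q}{10}\sqrt{\frac m{2k}}=\frac1{10\sqrt{2k}\,u_q}\ge c\,k^{-6}\Big(\frac{d\log d}R\Big)^{1-2^{-q}}.$$

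**Part (b).** Use the same prior, with no side information. The matrix $\sum_tx_tx_t^\top$, summed over all demonstrations, has trace at most $kT$. So at least $m/2$ eigenvalues of the posterior precision are at most
$$100m+2kT/m\le102\,kT/m.$$
Apply (F3), and use $\mathbb P(\vartheta^*\in\mathbb B)\ge0.99$.

**Part (c).** Let $a_0=(x_0,y_0)$ maximize $y+\|x\|^2/4$ over $\mathcal A$, and put $\vartheta_0=x_0/2$. Expanding the square shows that
$$\langle a_0-a,(\vartheta_0,1)\rangle\ge\tfrac14\|x-x_0\|^2\qquad\text{for all }a\in\mathcal A.$$
Use the prior $\mathcal N(\vartheta_0,\frac m{400R}I_m)$, and let $r=m/(2\sqrt R)\le1/2$. With probability at least $0.94$, we have $\|\vartheta^*-\vartheta_0\|\le r$, hence $\vartheta^*\in\mathbb B$, and the regret is at most $20R$. On this event,
$$\Delta(a)\ge\tfrac14\|x-x_0\|^2-r\|x-x_0\|\ge\tfrac18\|x-x_0\|^2-2r^2.$$
Since $R\ge d\sqrt T$, summing over the demonstration gives
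$$\sum_t\|x_t-x_0\|^2\le160R+16Tr^2\le164R.$$
Apply (F2) with $F=\operatorname{span}(x_0)$. At least $(m-1)/2\ge m/4$ eigenvalues of the posterior precision are at most $CR/m$. By (F3), with probability at least $0.94-\frac16$, we have $\vartheta^*\in\mathbb B$ and error at least $cd/\sqrt R$. ∎

## D PROOF OF PROPOSITION 4.1

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**Part (a).** Put $s=\sqrt\epsilon/2$ and $\beta=s/(2\sqrt m)$. Let $X$ be a $\beta$-net of $\mathbb B$ with at most $(3/\beta)^m\le T^d$ points, and use $\mathcal A(X,0,1)$.

Let $I$ consist of the sites nearest to the $2m$ points $z\pm se_j$, which lie in $\mathbb B$. These sites are distinct and lie within $2s$ of $z$. By (2), their top rungs have gap at most $4s^2=\epsilon$. Their standard deviation in any direction is at least $s/\sqrt m-\beta=\beta$. Lemma 4.2 with $p=1/4$ gives squared error at most $Cdm/(\epsilon T)\le Cd^2/R_0$.

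**Part (b).** For $j=1,\dots,m$, use the action set
$$\{t\,(e_j,2):\ t=\gamma,2\gamma,\dots,1\},$$
which has $T^d$ arms. The optimal arm has $t=1$ and mean $\mu_j=\vartheta_j^*+2\in[1,3]$. Let $1-w_j$ be the smallest $t$ that survives phase $L$, and output
$$\hat\vartheta_j=\frac{2\epsilon}{w_j+\gamma}-2.$$

Work on the event $\mathcal E$ that $\mathcal E_{\sf good}$ holds in all $m$ runs. It has probability at least $1-2m/T$. In run $j$, the optimal arm stays active, and $\hat\mu_j=\langle(e_j,2),\theta_L\rangle$ lies in $[\frac12,4]$.

We have $w_j\mu_j\le\frac52\epsilon\le\frac58$, so there is an arm just below the last survivor. Its gap is at most $\frac52\epsilon+3\gamma\le3\epsilon$, so it was eliminated exactly in phase $L$. Therefore
$$w_j\hat\mu_j\le2\epsilon<(w_j+\gamma)\hat\mu_j.$$
It follows that
$$|\hat\vartheta_j+2-\hat\mu_j|\le\frac{\gamma\hat\mu_j^2}{2\epsilon}\le\frac{8\gamma}\epsilon\le T^{-1/2}.$$

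Here $d_L=1$, so Lemma 3.1(c) gives $\mathbb E[(\hat\mu_j-\mu_j)^2\mathbf 1_{\mathcal E}]\le25/T$. Summing over $j$ gives $\mathbb E[\|\hat\vartheta-\vartheta^*\|^2\mathbf 1_{\mathcal E}]\le52m/T$, and Markov's inequality completes the proof. ∎
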